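# EFFECT OF HIGH DIMENSION WITHOUT NORMALITY: MAXIMIN POWER IN THE TWO SAMPLE SHIFT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, the normal population is asymptotically least favourable for detecting a shift of given Mahalanobis length. We ask what remains of this when the ratio of the dimension to the total sample size tends to $y\in(0,1)$. The two populations differ only by a shift, and their covariance matrix is unknown. Their standardized one-dimensional projections have fourth moments and densities bounded by a constant $L$. No independence of coordinates, symmetry or concentration is assumed. We find the maximin power over all tests, in the limit as first the sample size and then $L$ tend to infinity. The normal population is least favourable if and only if $y\le 1/3$. Beyond this point a mixture of two normal laws is harder, and the factor $\sqrt{(1-y)/(2y)}$ of Bai and Saranadasa becomes $\sqrt{27(1-y)^3/8}$. Hotelling's test falls short of the maximin power for every $y$. An affine invariant permutation test, which gives more weight to observations of high leverage in the covariance estimate, comes arbitrarily close to it.

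*Key words and phrases:* Hotelling $T^2$ test, least favourable distribution, leverage, maximin power, optimal design, permutation test.

## 1. Introduction

Power calculations for comparing two mean vectors are usually made under normality. In fixed dimension this is safe. Hotelling's test has the same limiting local power for every population with finite nonsingular covariance, and no test can guarantee more at the normal.

Bai and Saranadasa (1996) found how the normal calculation changes in high dimension. Let the dimension $p$ and the total sample size $N$ satisfy $p/N\to y\in(0,1)$. Let $t$ be the squared Mahalanobis distance between the means, scaled as in (2.1) below. They showed that the limiting power of Hotelling's test is

$$\Phi(-\xi_\alpha+t\gamma_0(y)),\qquad \gamma_0(y)=\sqrt{\frac{1-y}{2y}},\tag{1.1}$$

where $\xi_\alpha=\Phi^{-1}(1-\alpha)$. They also stressed the dependence of that test on normality. Their remedy used the Euclidean distance, and so gave up affine invariance. This leaves open how much of the power (1.1) can be guaranteed without normality, and by which test.

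Later work has mostly used structured models. For independent coordinates, Pan and Zhou (2011) and Li, Pan and Zhou (2026) studied when the one-sample $T^2$ keeps its normal-theory null law. Li, Aue, Paul, Peng and Wang (2020) and Robinson and Latimer (2025) optimized power within families of shrinkage tests, also for independent coordinates. Wang, Peng and Li (2015) gained power under elliptical laws, and Wang (2026) obtained maximin results for normal populations with spiked covariance. In other problems, El Karoui (2010) and Mourtada (2022) showed that the cost of inverting a sample covariance matrix depends on the population. We know of no earlier determination of the maximin power over a nonparametric class in the present regime.

We consider all populations whose standardized projections have fourth moments and densities at most $L$. As $N\to\infty$ and then $L\to\infty$, the maximin power over all tests tends to

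$$\Phi(-\xi_\alpha+t\gamma_*(y)),\qquad
\gamma_*(y)=\begin{cases}\sqrt{(1-y)/(2y)},&0<y\le 1/3,\\[2pt] \sqrt{27(1-y)^3/8},&1/3\le y<1.\end{cases}\tag{1.2}$$

Thus the normal-theory power can be guaranteed exactly when there are asymptotically at least three observations per variable. Hotelling's test does not provide this guarantee, since it can lose a further factor $1-y$.

Section 2 gives the model and the worst case of Hotelling's test. Section 3 shows that no test can guarantee more than (1.2). Section 4 constructs tests that approach this bound and states the main result, Theorem 4.2. Section 5 contains a discussion, and three technical proofs are in the Appendix.

## 2. Asymptotic Power of Hotelling's Test Without Normality

Let $\mathbf x_i=\mu_1+\Gamma\mathbf z_i$ for $i\le N_1$, and $\mathbf x_i=\mu_2+\Gamma\mathbf z_i$ for $N_1<i\le N=N_1+N_2$. Here $\Gamma$ is a nonsingular $p\times p$ matrix, and the $\mathbf z_i$ are i.i.d. with a law $F$ of mean zero and covariance $I_p$. The parameters $\mu_1,\mu_2,\Gamma,F$ are unknown and may depend on $N$. We test $H_0:\mu_1=\mu_2$ at a fixed level $\alpha\in(0,1)$.

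Throughout, $p/N\to y\in(0,1)$, $\kappa_N=N_1/N\to\kappa\in(0,1)$, $q=1-y$, and $t>0$ is fixed. Put

$$\delta=\Gamma^{-1}(\mu_1-\mu_2),\qquad \Delta=\sqrt N\,\kappa_N(1-\kappa_N)\|\delta\|^2.\tag{2.1}$$

Let $X$ and $Z$ be the matrices with rows $\mathbf x_i'$ and $\mathbf z_i'$. Our lower bounds on power use two conditions.

(a) The variables $(u'\mathbf z_1)^2$, over all unit vectors $u$ and all $N$, are uniformly integrable.

(b) $\lim_{\rho\downarrow0}\limsup_N E[\rho\,\mathrm{tr}(Z'Z+\rho NI)^{-1}]=0$.

Condition (b) says that the spectrum of $Z'Z/N$ does not accumulate mass at zero. For $L\ge3$, let $\mathcal F_L$ be the class of laws $F$ such that, for every unit vector $u$, the fourth moment and the density of $u'\mathbf z_1$ are at most $L$.

**Lemma 2.1.** *For fixed $L$, every sequence of laws in $\mathcal F_L$ satisfies* (a) *and* (b).

The proof is in A.1. Our examples will be mixtures of two centred normal laws whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$. After standardization, such mixtures belong to $\mathcal F_L$ for some $L$ free of $p$.

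Define the label vector $\varepsilon$ by $\varepsilon_i=\sqrt{N_2/N_1}$ in the first sample and $\varepsilon_i=-\sqrt{N_1/N_2}$ in the second. Let $V\subset R^N$ be spanned by $\mathbf 1$ and the columns of $X$, and let $P_V$ be the orthogonal projection on $V$. Then

$$\frac{T^2}{N-2}=\frac{\varepsilon'P_V\varepsilon}{N-\varepsilon'P_V\varepsilon}.$$

So Hotelling's test rejects for large $\varepsilon'P_V\varepsilon$. We use this form also when the sample covariance is singular. The *permutation test* based on a statistic rejects when the statistic exceeds the $1-\alpha$ quantile of its values over permutations of $\varepsilon$.

The tests in this section and in Section 4 depend only on $(V,\varepsilon)$. They are unchanged when observations and labels are permuted together. We may therefore take $\varepsilon$ to be uniformly permuted, independently of $Z$. After rotating $F$, we may also take $\delta$ along the first axis.

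Let $\zeta$ be the first column of $Z$, let $W$ be $Z$ with that column replaced by $\mathbf 1$, and let $U$ be the column space of $W$. Then

$$V=U+\mathrm{span}(\zeta+s\varepsilon),\qquad s^2=\Delta/\sqrt N.\tag{2.2}$$

Since $W'W-Z'Z$ has rank at most two, (b) implies the same condition for $W$. As $p-\dim U\le\rho N\,\mathrm{tr}(W'W+\rho NI)^{-1}$, Conditions (a) and (b) give

$$\dim U/N\to y,\qquad \|\zeta\|^2/N\to1\quad\text{in probability}.\tag{2.3}$$

Write $A^\circ$ for a matrix $A$ with its diagonal set to zero.

**Lemma 2.2.** *Let $A$ be nonrandom $N\times N$ matrices of bounded operator norm, and let $u$ be nonrandom vectors.*

(i) *$u'\varepsilon=O_p(\|u\|)$ and $\max_i|(A\varepsilon)_i|=O_p(\sqrt{\log N})$.*

(ii) *If $A$ is symmetric and $2\,\mathrm{tr}(A^\circ)^2/N\to\sigma^2\ge0$, then $\varepsilon'A^\circ\varepsilon/\sqrt N\to\mathcal N(0,\sigma^2)$ in distribution.*

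(iii) *$\sum_iA_{ii}(\varepsilon_i^2-1)$ has mean zero and variance at most $C\min_c\sum_i(A_{ii}-c)^2$. Also $\varepsilon'A\varepsilon=\mathrm{tr}A+O_p(\sqrt N)$.*

The proof is in A.2. The assertions hold along every sequence, so they apply conditionally to random $A$ and $u$ independent of $\varepsilon$.

**Lemma 2.3.** *Let $A$ and $\tilde A$ be random symmetric matrices with zero diagonals and bounded operator norms, with $A$ independent of $\varepsilon$. Suppose that, for constants $m,\sigma>0$,*

$$\mathrm{tr}(A-\tilde A)^2=o_p(N),\qquad 2\,\mathrm{tr}A^2/N\le\sigma^2+o_p(1),\qquad \varepsilon'\tilde A\varepsilon\ge\varepsilon'A\varepsilon+m\sqrt N-o_p(\sqrt N).$$

*Then the permutation test based on $\varepsilon'\tilde A\varepsilon$, with $\tilde A$ held fixed, has power at least $\Phi(-\xi_\alpha+m/\sigma)-o(1)$.*

**Proof.** Put $\sigma_N^2=2\,\mathrm{tr}A^2/N$. By Lemma 2.2(ii), applied along subsequences, the critical value is $\sqrt N(\xi_\alpha\sigma_N+o_p(1))$. For $0<m'<m$, the same lemma gives

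$$P\big(\varepsilon'A\varepsilon/\sqrt N>\xi_\alpha\sigma_N-m'\mid A\big)=\Phi(-\xi_\alpha+m'/\sigma_N)+o(1),$$

where $m'/0=\infty$. Take expectations and let $m'\uparrow m$.

We can now find the worst case of Hotelling's test. Put $\gamma_H(y)=(1-y)\gamma_0(y)$.

**Theorem 2.1.** (i) *Suppose that $N_1=N_2$, $\Delta\ge t$, and* (a) *and* (b) *hold. Then the permutation version of Hotelling's test has power at least $\Phi(-\xi_\alpha+t\gamma_H(y))-o(1)$.*

(ii) *For every $\nu>0$ there are a constant $L$, laws in $\mathcal F_L$ and shifts with $\Delta=t$ at which Hotelling's test has power at most $\Phi(-\xi_\alpha+t\gamma_H(y))+\nu+o(1)$. This holds for both the normal-theory and the permutation critical values.*

**Remark 2.1.** The loss in (ii) occurs when a few observations of low leverage carry most of the variance in the direction of the shift.

**Proof.** Put $P=P_U$ and $\Pi=I-P$. By (2.2), (2.3) and Lemma 2.2,

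$$\varepsilon'P_V\varepsilon-\varepsilon'P\varepsilon=\frac{[\varepsilon'\Pi(\zeta+s\varepsilon)]^2}{\|\Pi(\zeta+s\varepsilon)\|^2}=\frac{s^2q^2N^2(1+o_p(1))}{\|\Pi\zeta+s\Pi\varepsilon\|^2}.\tag{2.4}$$

The denominator is at most $N(1+s)^2(1+o_p(1))$. Since $s/(1+s)$ increases with $s$, (2.4) is at least $tq^2\sqrt N(1-o_p(1))$. Also

$$\mathrm{tr}(P^\circ)^2=\sum_iP_{ii}(1-P_{ii})=Nyq-\sum_i(P_{ii}-y)^2+o_p(N).\tag{2.5}$$

If $N_1=N_2$, then $\varepsilon_i^2=1$. The diagonal parts of the two quadratic forms are then $\dim V$ and $\dim U$, and Lemma 2.3 gives (i).

For (ii), take a small $a>0$, a shift along the first axis, and the standardized version of

$$(1-a)\,\mathcal N\big(0,\mathrm{diag}(a^2,1,\dots,1)\big)+a\,\mathcal N\big(0,\mathrm{diag}(1,a,\dots,a)\big).$$

Call a row rare if it comes from the second component. Write $o_a(1)$ for a term that tends to zero in probability as $N\to\infty$ and then $a\to0$.

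For a rare row, bound $P_{ii}$ by keeping only the non-rare rows in $W'W$. The mean of an inverse Wishart matrix shows that this bound has conditional expectation $ay/(1-a-y)+o_p(1)$, given the types of the rows. Given $W$ and the types, $\zeta$ has independent centred normal coordinates, and the rare rows carry a fraction $1-o_a(1)$ of their total variance. Hence

$$\|\Pi\zeta\|^2=\sum_i\Pi_{ii}\mathrm{Var}(\zeta_i\mid\text{types})+O_p(\sqrt N)=N(1+o_a(1)).$$

So (2.4) equals $\sqrt N(tq^2+o_a(1))$.

Replacing the rare rows of $W$ by non-rare ones changes $P$ by a matrix of norm at most one and rank at most twice their number. For normal rows the leverages tend to $y$ in mean square. Thus $\sum_i(P_{ii}-y)^2=N\,o_a(1)$.

By (2.5) and Lemma 2.2, $(\varepsilon'P\varepsilon-p)/\sqrt N$ has the iterated limit $\mathcal N(0,2yq)$, and the permutation critical value is $p+\sqrt N(\xi_\alpha\sqrt{2yq}+o_a(1))$. The normal-theory critical value has the same form, because it is $N$ times a quantile of $\mathrm{Beta}(p/2,(N-p-1)/2)$. Since $q^2/\sqrt{2yq}=\gamma_H(y)$, (ii) follows.

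## 3. A Bound on the Power of All Tests

Define the maximin power

$$\beta_N(t,L)=\sup_\phi\ \inf\{E\phi:\ F\in\mathcal F_L,\ \Delta\ge t\}.$$

The infimum is also over $\Gamma,\mu_1,\mu_2$. The supremum is over all tests, possibly randomized, that have level $\alpha$ for every null distribution with $F\in\mathcal F_L$. Clearly $\beta_N(t,L)$ is nonincreasing in $L$.

The Hunt–Stein theorem does not apply to the full linear group. Like Giri, Kiefer and Stein (1963), we use the triangular group instead, and we then need a prior on the direction of the shift. The next lemma supplies it. Its proof is a beta–Wishart factorization of the kind studied by Olkin and Rubin (1964).

**Lemma 3.1.** *Let $N>p$, and let $T$ be the upper triangular Gram–Schmidt factor of an $N\times p$ standard normal matrix. There is a law $\pi$ on the unit sphere of $R^p$ such that, if $v\sim\pi$ is independent of $T$, then $Tv/\|Tv\|$ is uniform on the sphere.*

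**Proof.** The density of $T$ is proportional to $e^{-\mathrm{tr}TT'/2}\prod_jT_{jj}^{N-j}$. Let $T_0$ have the same density with each exponent reduced by one. Then $S_0=T_0T_0'$ has density proportional to $e^{-\mathrm{tr}S_0/2}\chi(S_0)$, where $\chi(AA')=\prod_jA_{jj}^{N-2j-1}$ for upper triangular $A$ with positive diagonal. For such $A$ we have $\chi(ASA')=\chi(AA')\chi(S)$.

Take an independent $g\sim\mathcal N(0,I_p)$. Factor $S=S_0+gg'$ as $T_1T_1'$ in the same way, and put $b=T_1^{-1}g$. Since $S_0=T_1(I-bb')T_1'$, the density of $(S,b)$ is proportional to

$$e^{-\mathrm{tr}S/2}\chi(S)\det T_1\cdot\chi(I-bb'),\qquad\|b\|<1.$$

So $T_1$ has the law of $T$ and is independent of $b$. As $T_1b=g$, we may take $\pi$ to be the law of $b/\|b\|$.

**Lemma 3.2.** (i) *Let $u$ have density proportional to $e^{b'u}$ on the unit sphere of $R^k$, where $k\to\infty$ and $\|b\|=O(k^{3/4})$. For any unit vectors $n$, $\sqrt k(n'u-n'b/k)\to\mathcal N(0,1)$ in distribution.*

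(ii) *Let $(u,\tilde u)$ be a uniformly rotated pair of unit vectors in $R^p$, $p\ge3$, with inner product $\tau$. If $Ef(u)=0$, then*

$$|Ef(u)f(\tilde u)|\le\big(|\tau|+(p-1)^{-1/2}\big)Ef(u)^2.$$

**Proof.** (i) Up to a constant, the coordinate $x$ of $u$ along $b$ has the concave log density $\|b\|x+\frac{k-3}2\log(1-x^2)$. Put $x=\|b\|/k+w/\sqrt k$. The derivative in $w$ is $-w+O(k^{-1/4})$ on compact sets, so $w$ is asymptotically standard normal. Given $x$, the remaining coordinates are uniform on a sphere whose radius tends to one. This proves (i).

(ii) Expand $f$ in spherical harmonics $f_j$. The expectation equals $\sum_{j\ge1}\|f_j\|^2C_j(\tau)$. By Laplace's formula, $C_j(\tau)=E(\tau+\mathrm i\sqrt{1-\tau^2}\,\upsilon)^j$, where $\upsilon$ is a coordinate of a uniform unit vector in $R^{p-1}$. The modulus of the expression in parentheses is at most $\min(1,|\tau|+|\upsilon|)$, which gives (ii).

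**Theorem 3.1.** *For every $\nu>0$ there is an $L$ such that*

$$\limsup_N\beta_N(t,L)\le\Phi(-\xi_\alpha+t\gamma_*(y))+\nu.$$

*If $y\le1/3$, this holds with $L=3$ and $\nu=0$.*

**Remark 3.1.** In the hard population, a fraction $a$ of the observations is widely spread in all directions except that of the shift, where it has almost no variance. Each such observation in effect removes one row and one column from the data. The other observations carry nearly all the variance in the direction of the shift. The net effect of a small $a$ is harmful when $y>1/3$.

**Proof.** Put $a=\max\{0,(3y-1)/2\}$, so that $a<y$. Fix $R>2$, and put

$$\omega=R^{-4},\qquad m_0=1-a+a\omega,\qquad c=m_0^{-1/2}.$$

For a unit vector $v$ and $B\in[\omega/2,2\omega]$, let $\mathbf x_i-cs\varepsilon_iv$ be i.i.d. with law

$$(1-a)\,\mathcal N\big(0,\,I-vv'+c^2vv'\big)+a\,\mathcal N\big(0,\,R^2(I-vv'+c^2Bvv')\big).\tag{3.1}$$

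Here $\varepsilon$ is not permuted. Take $s=0$ under $H_0$, and $s^2=t(1-a+2aR^{-2})/\sqrt N$ under the alternative. Then $\Delta\ge t$ under the alternative, and the standardized laws (3.1) lie in one class $\mathcal F_L$.

Under both hypotheses, give $v$ the prior $\pi$. Independently, give $B$ the prior $\mathrm{Beta}(\omega aN/2,(1-\omega)aN/2)$ conditioned on $[\omega/2,2\omega]$. If $a=0$, then (3.1) is standard normal. In that case we omit $B$ and Step 2, and take $E=R^N$, $m=N$, $k=p$ and $h\equiv1$ below.

We shall reveal extra information to the statistician until only a smaller normal problem remains. Two sequences of measures are called *close* if their total variation distance tends to zero.

*Step 1: invariance.* The group of upper triangular matrices with positive diagonal is amenable. It acts by $X\mapsto XA$, and the images of our distributions form a dominated invariant family. By the Hunt–Stein theorem (Lehmann and Romano (2005), Sections 6.5 and 8.5), any test can be replaced on this family by an invariant test with no larger level and no smaller minimum power. An invariant test is a function of the Gram–Schmidt frame of $X$.

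Reveal which rows come from the second component of (3.1), and call them wide. Divide these rows by $R$. The frame of $X$ is then equivalent to the $N\times p$ frame $O$ of

$$Y=G(I-vv')+c\,x^*v',\qquad x^*=\theta+\zeta.$$

Here $G$ is a standard normal matrix. On ordinary rows, $\theta_i=s\varepsilon_i$ and $\zeta_i\sim\mathcal N(0,1)$. On wide rows, $\theta_i=s\varepsilon_i/R$ and $\zeta_i\sim\mathcal N(0,B)$.

We condition on the types of the rows. By tightness, we may assume that the number of wide rows is $N_w=aN+O(\sqrt N)$. We may also assume that, under the alternative,

$$\|\theta\|^2/\sqrt N\to t_R:=t(1-a+2aR^{-2})(1-a+aR^{-2}).$$

*Step 2: a smaller ambient space.* Let $e$ be the normalized restriction of $\varepsilon$ to the wide rows. Let $E_1$ consist of the vectors supported on these rows and orthogonal to $e$. Put $l=\lfloor\omega N_w\rfloor$. Reveal a uniformly chosen $l$-dimensional subspace $E_2\subset E_1$ containing $P_{E_1}\zeta$.

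Let $E$ be spanned by $E_2$, $e$ and the coordinate vectors of the ordinary rows. Its law is the same under both hypotheses, and it contains $\theta$ and $x^*$. Put

$$m=\dim E=m_0N+O(\sqrt N),\qquad k=p-(N-m).$$

Then $k/N\to y-1+m_0>0$.

The prior of $B$ is close to $\mathrm{Beta}(l/2,(N_w-1-l)/2)$. Indeed, for both laws Stirling's formula shows that the density of $\sqrt N(B-\omega)$ tends to that of $\mathcal N(0,2\omega(1-\omega)/a)$. Under the latter beta law, $B\chi^2_{N_w-1}$ has the law $\chi^2_l$. So $P_{E_1}\zeta$ is standard normal in $E_2$, given $E_2$.

Since $B\to\omega$, we may also replace $e'\zeta$ by an independent $\mathcal N(0,\omega)$ variable. Hence, given $E$, we may assume that $x^*$ has density $h(e'x^*-e'\theta)$ with respect to $\mathcal N(\theta,P_E)$, where

$$h(w)=\omega^{-1/2}\exp\{-(\omega^{-1}-1)w^2/2\}.$$

This function is bounded and Lipschitz, and has mean one under $\mathcal N(0,1)$. From now on we condition on $E$ too.

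*Step 3: polar coordinates.* Write $x^*=\varrho u$ with $\|u\|=1$, and put $\vartheta=\|\theta\|^2/\sqrt m=O(1)$. Under $\mathcal N(\theta,P_E)$, the density of $(\varrho,u)$ is proportional to $\varrho^{m-1}\exp(-\varrho^2/2+\varrho\theta'u)$. Compare it with the product law whose density is proportional to

$$\varrho^{m-1}\exp(-\varrho^2/2+\vartheta\varrho)\cdot\exp(\sqrt m\,\theta'u).\tag{3.2}$$

The ratio is a constant times $\exp\{(\varrho-\sqrt m)(\theta'u-\vartheta)\}$.

Under (3.2), the density of $\varrho-\sqrt m-\vartheta$ tends to that of $\mathcal N(0,1/2)$, and Lemma 3.2(i) applies to $u$. Under both laws, therefore,

$$\varrho-\sqrt m=O_p(1),\qquad\theta'u-\vartheta=o_p(1),\qquad e'u=O_p(N^{-1/4}).$$

It follows that the two laws are close. The actual law of $(\varrho,u)$ is then close to (3.2) multiplied by

$$h_1(u)=h(\sqrt m\,e'u-e'\theta).$$

Finally, $c\sqrt m=\sqrt N+O(1)$, and the density of $\chi_N-\sqrt N$ also tends to a normal density. So the law of $c\varrho$ under (3.2) is contiguous to that of $\chi_N$.

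*Step 4: the law of the frame.* In the rest of this proof, $V$ denotes the column space of $Y$. It contains $u$, because $Yv=cx^*$.

Given $x^*$, the law of $O$ is invariant under orthogonal maps of $R^N$ that fix $u$. It is therefore determined by the law of the unit vector $O'u$, and that law depends only on $c\varrho$. If $cx^*$ were standard normal in $R^N$, then $Y$ would be standard normal and independent of $v$. In that case $O'u$ would be uniform, by Lemma 3.1.

Markov kernels preserve absolute continuity and contiguity. Hence, after averaging over $\varrho$ in (3.2), $O'u$ has a density $f_N$ with respect to the uniform law, and the sequence $f_N$ is uniformly integrable.

Define a reference law $P^0$ as follows. Draw $u$ from (3.2). Then draw $V$ uniformly among the $p$-dimensional subspaces containing $u$, and draw $O$ uniformly among the frames of $V$. We have shown that the law of $(u,O)$ is close to

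$$h_1(u)f_N(O'u)\,dP^0.\tag{3.3}$$

Under $P^0$, the space $V$ is spanned by $u$ and $p-1$ independent standard normal vectors. Recombine these vectors by an orthogonal matrix depending only on their components in $E^\perp$, so that $k-1$ of them lie in $E$. These $k-1$ vectors are standard normal in $E$ and independent of the others.

Thus $V=V_0+V_1$, where $V_0=V\cap E$ is a uniform $k$-dimensional subspace of $E$ containing $u$. The space $V_1$ is independent of $(u,V_0)$, and its law is free of $\theta$. In particular, $V_0$ is sufficient when $O$ is observed under $P^0$. Given $O$, the vector $u$ has density proportional to $\exp(\sqrt m\,\theta'u)$ on the unit sphere of $V_0$.

*Step 5: removal of the two factors in (3.3).* We claim that, under each hypothesis,

$$E^0[h_1(u)f_N(O'u)\mid O]\to1\quad\text{in }L^1(P^0).\tag{3.4}$$

The projection $P_{V_0}$ is the sum of $uu'$ and a uniform projection of rank $k-1$ in $E\cap u^\perp$. For nonrandom unit vectors $n_1,n_2\in E$ we have $n_j'u=O_p(N^{-1/4})$, and so

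$$n_1'P_{V_0}n_2=(k/m)\,n_1'n_2+O_p(N^{-1/2}).$$

Apply Lemma 3.2(i) within $V_0$. Given $V$, the variable $\sqrt m\,e'u-e'\theta$ is asymptotically normal, with mean and variance

$$(m/k)e'P_{V_0}\theta-e'\theta=o_p(1),\qquad(m/k)e'P_{V_0}e=1+o_p(1).$$

Hence $E^0[h_1(u)\mid O]\to1$ in $L^1$.

Let $\tilde u$ be a conditionally independent copy of $u$, given $O$. The same lemma gives $u'\tilde u=o_p(1)$. For a constant $M$, let $\bar f$ be $\min(f_N,M)$ minus its mean. Given $(V,u,\tilde u)$, the frame $O$ is uniform in $V$. So Lemma 3.2(ii) yields

$$E^0\big(E^0[h_1(u)\bar f(O'u)\mid O]\big)^2\le\|h\|_\infty^2M^2\,E^0\big(|u'\tilde u|+(p-1)^{-1/2}\big)\to0.$$

The $L^1$ norm of $f_N-1-\bar f$ tends to zero as $M\to\infty$, uniformly in $N$. This proves (3.4). Thus the law of $O$ is close to its law under $P^0$.

*Step 6: the reduced problem.* It remains to bound the power of tests based on $V_0$. By Step 3, we may take $V_0$ to be spanned by one $\mathcal N(\theta,P_E)$ vector and $k-1$ independent $\mathcal N(0,P_E)$ vectors.

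This is the maximal invariant of the normal one-sample problem with $m$ observations in dimension $k$. Its likelihood ratio increases with $\|P_{V_0}\theta\|$, so the most powerful test is Hotelling's. It uses a ratio $\chi^2_k(\|\theta\|^2)/\chi^2_{m-k}$ of independent variables. By the central limit theorem, its power at level $\alpha'$ tends to

$$\Phi\Big(-\xi_{\alpha'}+t_R\sqrt{\frac{1-y}{2m_0(y-1+m_0)}}\Big).$$

The convergence is uniform in $\alpha'$, by monotonicity, and the limit is concave in $\alpha'$. By Jensen's inequality, the bound at level $\alpha$ survives averaging over the types and $E$.

As $R\to\infty$, the second term in the parentheses tends to

$$t\sqrt{\frac{(1-y)(1-a)^3}{2(y-a)}}=t\gamma_*(y).$$

When $a=0$ it has this value for every $R$. This proves the theorem.

## 4. A Leverage-Weighted Test of $H_0$

Let $U$ be a subspace of $R^N$, let $\lambda\in(0,1]^N$, and put $\Lambda=\mathrm{diag}(\lambda)$. If the columns of $B$ and $C$ are bases of $U$ and $U^\perp$, define

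$$H(U,\lambda)=B(B'\Lambda^{-1}B)^{-1}B',\qquad Q(U,\lambda)=C(C'\Lambda C)^{-1}C'.$$

The matrices $\Lambda^{-1/2}H\Lambda^{-1/2}$ and $\Lambda^{1/2}Q\Lambda^{1/2}$ are complementary orthogonal projections. Therefore $H=\Lambda-\Lambda Q\Lambda$. The numbers

$$g_i(U,\lambda)=\lambda_iQ_{ii}=1-H_{ii}/\lambda_i$$

lie in $[0,1]$ and sum to $N-\dim U$. Each $g_i$ is one minus the leverage of row $i$ in a regression with weights $1/\lambda_j$.

Fix an integer $K\ge2$ and put $\eta=1/K$. Starting from $\lambda^{(0)}=\mathbf 1$, define

$$\lambda_i^{(j+1)}=\max\{\eta,\ g_i(U,\lambda^{(j)})\},\qquad\lambda(U)=\frac1K\sum_{j=0}^{K-1}\lambda^{(j)}.\tag{4.1}$$

With $V$ as in Section 2, our test is the permutation test based on

$$T_K=\varepsilon'H(V,\lambda(V))^\circ\,\varepsilon.\tag{4.2}$$

It is affine invariant. The weights do not use the labels, so they are computed only once. By exchangeability, the level is at most $\alpha$ for every population and every $N$.

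For data of full rank, the form (4.2) with its diagonal restored equals

$$N_1N_2(\bar{\mathbf x}_1-\bar{\mathbf x}_2)'\Big[\sum_i\frac{(\mathbf x_i-\bar{\mathbf x}_\lambda)(\mathbf x_i-\bar{\mathbf x}_\lambda)'}{\lambda_i}\Big]^{-1}(\bar{\mathbf x}_1-\bar{\mathbf x}_2).$$

Here $\bar{\mathbf x}_1,\bar{\mathbf x}_2$ are the ordinary sample means, and $\bar{\mathbf x}_\lambda$ is the pooled mean with weights $1/\lambda_i$.

The ingredients of (4.2) have precedents. Chen and Qin (2010) removed the diagonal from the Euclidean statistic. Horn, Horn and Duncan (1975) divided squared residuals by one minus the leverage. Apart from the floor $\eta$, the iteration (4.1) is the multiplicative algorithm for $D$-optimal design of Silvey, Titterington and Torsney (1978), applied to $U^\perp$. The averaging of iterates, and the convexity argument in (i) below, come from Cohen, Cousins, Lee and Yang (2019).

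Let $\psi(g)=4g/27$ for $g\le2/3$, and $\psi(g)=g^3(1-g)$ for $g\ge2/3$. This function is concave on $[0,1]$. It dominates $g^3(1-g)$, because $g^2(1-g)\le4/27$. Direct substitution gives

$$\gamma_*(y)=q^2/\sqrt{2\psi(q)}.\tag{4.3}$$

Write $\|\cdot\|_*$ for the trace norm.

**Lemma 4.1.** *Let $H$, $Q$ and $g$ be evaluated at $(U,\lambda)$, where $\lambda=\lambda(U)$. Put $d=N-\dim U$.*

(i) *$Q_{ii}\le1$ for all $i$, and $\sum_i(\lambda_i-g_i)\le2\eta N$.*

(ii) *$\mathrm{tr}(H^\circ)^2\le\sum_ig_i^3(1-g_i)+\eta N\le N(\psi(d/N)+\eta)$.*

(iii) *If $U\subset V$ and $\dim V\le\dim U+1$, then*

$$\|\lambda(V)-\lambda\|_1+\|H(V,\lambda(V))-H\|_*\le C_K,$$

*where $C_K$ depends only on $K$.*

**Proof.** (i) Unless $Q_{ii}$ vanishes for all weights,

$$1/Q_{ii}=\min\Big\{\sum_j\lambda_jn_j^2:\ n\in U^\perp,\ n_i=1\Big\}.$$

This is positive and concave in the weights, so $\log Q_{ii}$ is convex. Since $Q_{ii}(U,\lambda^{(j)})\le\lambda_i^{(j+1)}/\lambda_i^{(j)}$, Jensen's inequality gives

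$$\log Q_{ii}(U,\lambda)\le K^{-1}\log\lambda_i^{(K)}\le0.$$

Also $\sum_i\lambda_i^{(j)}\le d+\eta N$ for $j\ge1$. Hence $\sum_i\lambda_i\le d+2\eta N$.

(ii) The projection $\Pi=\Lambda^{1/2}Q\Lambda^{1/2}$ has diagonal $g$. Therefore

$$\sum_{i\ne j}H_{ij}^2=\sum_{i\ne j}\lambda_i\lambda_j\Pi_{ij}^2\le\sum_{i\ne j}\lambda_i^2\Pi_{ij}^2=\sum_i\lambda_i^2g_i(1-g_i).$$

By (i), $g_i\le\lambda_i$, so $(\lambda_i^2-g_i^2)g_i(1-g_i)\le(\lambda_i-g_i)/2$. Now use (i) and the concavity of $\psi$.

(iii) For any weights $\lambda,\tilde\lambda\in[\eta,1]^N$,

$$Q(U,\lambda)-Q(U,\tilde\lambda)=Q(U,\lambda)(\tilde\Lambda-\Lambda)Q(U,\tilde\lambda),$$

and each $Q$ has norm at most $K$. Adding one dimension to $U$ changes $Q$ by a matrix of rank one and norm at most $K$. Hence

$$\|Q(U,\lambda)-Q(V,\tilde\lambda)\|_*\le K(\dim V-\dim U)+K^2\|\lambda-\tilde\lambda\|_1.\tag{4.4}$$

The trace norm bounds the $\ell_1$ norm of the diagonal. Induction through (4.1), followed by $H=\Lambda-\Lambda Q\Lambda$, proves (iii).

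The next lemma converts the observable constraint $Q_{ii}\le1$ into a bound on the unobservable noise in the direction of the shift. Its proof is in A.3.

**Lemma 4.2.** *Assume* (a) *and* (b). *Let $U$ and $\zeta$ be as in (2.2), and put $\lambda=\lambda(U)$. For each $\nu>0$ there is a vector $r\in\zeta+U$, depending only on $Z$, such that*

$$\max_ir_i^2=o_p(N),\qquad P\Big(\sum_ir_i^2/\lambda_i\le(1+\nu)N\Big)\to1.$$

**Theorem 4.1.** *Assume* (a), (b) *and $\Delta\ge t$. For fixed $K$, the permutation test based on $T_K$ has power at least*

$$\Phi\Big(-\xi_\alpha+\frac{tq^2}{\sqrt{2(\psi(q)+1/K)}}\Big)-o(1).\tag{4.5}$$

*If also $N^{-1}\sum_i|(P_V)_{ii}-y|\to0$ in probability, then $\psi(q)$ may be replaced by $q^3(1-q)$.*

**Remark 4.1.** The last condition holds for normal populations, and $q^2/\sqrt{2q^3(1-q)}=\gamma_0(y)$. So for large $K$ the new test loses arbitrarily little to Hotelling's test at the normal, even when $y>1/3$.

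**Proof.** Let $\lambda,H,Q$ belong to $U$, and let $\tilde\lambda,\tilde H$ belong to $V$. The first three are independent of $\varepsilon$. We use the identity

$$\varepsilon'\tilde H\varepsilon=\max_{v\in V}\big(2\varepsilon'v-v'\tilde\Lambda^{-1}v\big).$$

Take $r$ from Lemma 4.2, with $\nu<1$, and choose

$$v=H\varepsilon+w,\qquad w=c(r+s\varepsilon),\qquad c=\frac{tq}{s\sqrt N}.$$

Then $v\in V$ by (2.2), and $c^2\le tq^2/\sqrt N$.

Lemmas 2.2(i) and 4.2 give $\max_iv_i^2=o_p(\sqrt N)$. By Lemma 4.1(iii),

$$|v'\tilde\Lambda^{-1}v-v'\Lambda^{-1}v|\le K^2C_K\max_iv_i^2=o_p(\sqrt N).$$

Since $H\Lambda^{-1}H=H$ and $I-H\Lambda^{-1}=\Lambda Q$, it follows that

$$\varepsilon'\tilde H\varepsilon\ge\varepsilon'H\varepsilon+2\varepsilon'\Lambda Qw-w'\Lambda^{-1}w-o_p(\sqrt N).\tag{4.6}$$

Now $\|r\|=O_p(\sqrt N)$ and $\mathrm{tr}\,\Lambda Q=qN+o_p(N)$. By Lemma 2.2,

$$\varepsilon'\Lambda Qw=c\,\varepsilon'\Lambda Qr+\frac{tq}{\sqrt N}\varepsilon'\Lambda Q\varepsilon=tq^2\sqrt N+o_p(\sqrt N).$$

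By Lemma 4.2,

$$w'\Lambda^{-1}w=c^2r'\Lambda^{-1}r+O_p(N^{1/4})\le(1+\nu)tq^2\sqrt N+o_p(\sqrt N).$$

The diagonal parts of $\varepsilon'\tilde H\varepsilon$ and $\varepsilon'H\varepsilon$ differ by $O(1)$, by Lemma 4.1(iii). Thus (4.6) gives

$$T_K\ge\varepsilon'H^\circ\varepsilon+(1-\nu)tq^2\sqrt N-o_p(\sqrt N).$$

Lemma 4.1 and (2.3) verify the other hypotheses of Lemma 2.3, with $\sigma^2=2(\psi(q)+\eta)$. Letting $\nu\downarrow0$ proves (4.5).

For the last assertion, note that $g(U,\lambda)$ is unchanged when $\lambda$ is multiplied by a constant. Under the extra condition, $\|g(U,\mathbf 1)-q\mathbf 1\|_1=o_p(N)$. By (4.4) and induction, each $\lambda^{(j)}$ is within $o_p(N)$ of a constant vector in $\ell_1$. Hence $\|g(U,\lambda)-q\mathbf 1\|_1=o_p(N)$. The first inequality in Lemma 4.1(ii) now gives the improved variance bound.

Combining the two bounds gives the main result.

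**Theorem 4.2.** *For every $y,\kappa,\alpha\in(0,1)$ and $t>0$,*

$$\lim_{L\to\infty}\liminf_N\beta_N(t,L)=\lim_{L\to\infty}\limsup_N\beta_N(t,L)=\Phi(-\xi_\alpha+t\gamma_*(y)).$$

*If $y\le1/3$, then $\beta_N(t,L)$ tends to the normal-theory power (1.1) for every $L\ge3$. If $y>1/3$, then $\limsup_N\beta_N(t,L)$ is strictly below (1.1) for all large $L$.*

**Proof.** Fix $K$ and $L$. For each $N$, choose an alternative at which the power of $T_K$ is within $1/N$ of its infimum. Lemma 2.1 shows that Theorem 4.1 applies to this sequence. Letting $K\to\infty$ and using (4.3), we obtain

$$\liminf_N\beta_N(t,L)\ge\Phi(-\xi_\alpha+t\gamma_*(y)).$$

Theorem 3.1 gives the reverse bounds. Finally, for $y>1/3$ we have $\gamma_*^2/\gamma_0^2=27y(1-y)^2/4<1$.

## 5. Discussion

Table 5.1 compares the three limits for a study designed under normality to have power 0.90 at level 0.05. The entries are values of the limiting formulas and are not simulation results.

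**Table 5.1.** Limiting power when $t$ is chosen so that (1.1) equals 0.90.

| $y$ | 0.1 | 1/3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Hotelling, normal population | .90 | .90 | .90 | .90 | .90 |
| Maximin over all tests | .90 | .90 | .85 | .60 | .18 |
| Permutation Hotelling, worst case, $N_1=N_2$ | .84 | .62 | .43 | .22 | .09 |

The loss caused by non-normality has two parts. The part from $\gamma_*$ down to $\gamma_H$ can be removed by weighting. The ratio $\gamma_*/\gamma_H$ is $1/(1-y)$ for $y\le1/3$ and $\sqrt{27y/4}$ for $y\ge1/3$. The part from $\gamma_0$ down to $\gamma_*$ cannot be removed by any test. It changes the order of the signal near $y=1$ from $(1-y)^{1/2}$ to $(1-y)^{3/2}$.

The threshold $1/3$ can be read from Lemma 4.1. The guaranteed signal depends only on the mean $q$ of the $g_i$, while the variance is bounded by the mean of $g_i^3(1-g_i)$. For $q\ge2/3$, this mean is largest when the $g_i$ are equal, as they are asymptotically under normality. For $q<2/3$, it is largest when they take the two values $0$ and $2/3$. The fraction of zeros is then $(3y-1)/2$, which is the mixing proportion in (3.1).

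The weighting runs opposite to that of robust scatter estimators such as Tyler's (1987), which reduce the weight of outlying points. Its purpose here is to bound every $Q_{ii}$ by the same constant. The population then gains nothing by placing the variance in the direction of the shift on a special subset of the observations.

Some questions are not settled here. We have not shown that (1.2) can be guaranteed under finite covariance alone, without (a) and (b). A diagonal argument allows $K$ to grow slowly with $N$ over the classes $\mathcal F_L$, but we have no explicit rate. Unequal covariance matrices are also not covered.

## Appendix. Proofs of Three Lemmas

We use the Efron–Stein inequality in the following form. If $f$ is a function of independent variables and $f_{(j)}$ does not involve the $j$th, then $\mathrm{Var}f\le\sum_jE(f-f_{(j)})^2$.

**A.1. The proof of Lemma 2.1.** The fourth moment bound gives (a).

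For (b), put $G=(Z'Z+\rho NI)^{-1}$, and let $G_1$ be the same matrix without the first observation. Put $b=\mathbf z_1'G_1\mathbf z_1$ and $\tau=\mathrm{tr}\,G_1$. Then

$$E\frac b{1+b}=E\,\mathbf z_1'G\mathbf z_1\le\frac pN.$$

Deleting one observation changes the trace by at most $1/(\rho N)$. So, for fixed $\rho$, we have $\mathrm{Var}\,\tau\to0$ and $E\tau-E\,\mathrm{tr}\,G\to0$.

Choose $c>0$ with $1-4Lc>y$. For each unit eigenvector $u$ of $G_1$, the conditional probability that $|u'\mathbf z_1|\le c$ is at most $2Lc$. Apply Markov's inequality to the sum of the eigenvalues for which this event occurs. This gives $P(b<c^2\tau/2\mid G_1)\le4Lc$. Therefore

$$y\ge(1-4Lc)\limsup_N\frac{c^2E\tau}{2+c^2E\tau}.$$

This bounds $\limsup_NE\,\mathrm{tr}\,G$ by a constant free of $\rho$, which proves (b).

**A.2. The proof of Lemma 2.2.** The coordinates of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan (1983)). So, if the $u_i$ have one sign,

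$$Ee^{u'\varepsilon}\le\prod_iEe^{u_i\varepsilon_i}\le e^{C\|u\|^2}.$$

Splitting a general $u$ by sign and using a union bound gives (i).

For (ii) we use the coupling of Hájek (1961). Let $\upsilon_i$ be independent and uniform on $(0,1)$. Put $b_i(x)=1\{\upsilon_i\le x\}-x$, and let $\hat x$ be the $N_1$th order statistic. We may take

$$\sqrt{\kappa_N(1-\kappa_N)}\,\varepsilon=b(\hat x)+(\hat x-\kappa_N)\mathbf 1,\qquad\hat x-\kappa_N=O_p(N^{-1/2}).$$

The processes $b_i(x)/(1-x)$ are independent martingales. Hence $b'A^\circ b/(1-x)^2$ and $\mathbf 1'A^\circ b/(1-x)$ are martingales. Their variances are

$$2\,\mathrm{tr}(A^\circ)^2\frac{x^2}{(1-x)^2}\qquad\text{and}\qquad\|A^\circ\mathbf 1\|^2\frac x{1-x}.$$

By Doob's inequality, on $|x-\kappa_N|\le N^{-1/3}$ the first martingale oscillates by $O_p(N^{1/3})$, and the second is uniformly $O_p(\sqrt N)$. Consequently

$$\kappa_N(1-\kappa_N)\,\varepsilon'A^\circ\varepsilon=b(\kappa_N)'A^\circ b(\kappa_N)+o_p(\sqrt N).$$

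A quadratic form with zero diagonal in independent, standardized, uniformly bounded variables is asymptotically normal when $\|A^\circ\|^2/\mathrm{tr}(A^\circ)^2\to0$ (de Jong (1987)). This proves (ii) for $\sigma>0$. Chebyshev's inequality covers $\sigma=0$.

The first assertion of (iii) is the usual variance formula for a linear permutation statistic. The second follows from the first and from (ii), applied along subsequences to $(A+A')/2$.

**A.3. The proof of Lemma 4.2.** Let $w_i'$ be the rows of $W$. By (a), the squares of $u'(1,\mathbf z_i')'$ over unit vectors $u$ are uniformly integrable, with mean one.

We first show that $\lambda_i$ is asymptotically a nonrandom function of $w_i$. We then bound a ridge regression that uses those nonrandom weights.

Let $\ell:R^p\to[\eta,1]$ be a nonrandom measurable function, which may depend on $N$. Put $\ell_i=\ell(w_i)$ and $D=\mathrm{diag}(\ell_i)$. For $\rho>0$, define

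$$M=\Big(D+\frac{WW'}{\rho N}\Big)^{-1},\qquad G=(W'D^{-1}W+\rho NI)^{-1}.$$

A subscript $(J)$ means that the rows in $J$ are deleted. Block inversion gives

$$M_{JJ}=(D_{JJ}+W_JG_{(J)}W_J')^{-1},\qquad M_{1j}=-M_{jj}\,w_1'G_{(j)}w_j/\ell_1\quad(j\ne1).\tag{A.1}$$

The singular value decomposition of $D^{-1/2}W$ shows that $M-Q(U,\ell)$ is nonnegative definite. It also gives

$$\mathrm{tr}\,D(M-Q(U,\ell))\le\rho N\,\mathrm{tr}\,G\le\rho N\,\mathrm{tr}(W'W+\rho NI)^{-1}.$$

By (b) and exchangeability,

$$\lim_{\rho\downarrow0}\limsup_NE|M_{11}-Q_{11}(U,\ell)|=0.\tag{A.2}$$

*Step 1: approximation of the weights.* Fix $\rho$. Deleting row $j\ne1$ decreases $M_{11}$ by

$$M_{1j}^2/M_{jj}=M_{jj}(w_j'u)^2,\qquad u=G_{(j)}w_1/\ell_1.$$

The vector $u$ is independent of $w_j$. Since $w_1'G_{(j)}w_1\le\ell_1$, we have $\|u\|^2\le K/(\rho N)$.

The decrease is also at most $K$. It is therefore bounded by $C\min(1,\phi_j^2/N)$, where $\phi_j=w_j'u/\|u\|$, with $\phi_j=0$ if $u=0$. By the Efron–Stein inequality and uniform integrability,

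$$E\,\mathrm{Var}(M_{11}\mid w_1)\le C^2E[\phi_2^2\min(1,\phi_2^2/N)]\to0.$$

Together with (A.2), this gives

$$E\big|Q_{11}(U,\ell)-E[Q_{11}(U,\ell)\mid w_1]\big|\to0.\tag{A.3}$$

Suppose that $E|\lambda_1^{(j)}-\ell(w_1)|\to0$ for some nonrandom $\ell$. This is true for $j=0$. By (4.4) and (A.3), it is then true for $j+1$, with the function

$$w\mapsto\max\big\{\eta,\ \ell(w)E[Q_{11}(U,\ell)\mid w_1=w]\big\}.$$

Averaging over $j<K$, we obtain a nonrandom $\ell$ such that

$$E|\lambda_1-\ell(w_1)|\to0.\tag{A.4}$$

We use this $\ell$ from now on.

*Step 2: the mean of the ridge criterion.* Let

$$f=\zeta'M\zeta=\min_\beta\Big\{\sum_i\frac{(\zeta_i-w_i'\beta)^2}{\ell_i}+\rho N\|\beta\|^2\Big\}.$$

Let $\hat\beta$ be the minimizer, and put $r=\zeta-W\hat\beta$.

We claim that $E(\zeta_1\zeta_2M_{12})\le0$. A related sum of squares appears in Li, Pan and Zhou (2026) for unweighted projections with i.i.d. entries. For $i,j\in\{1,2\}$, put $b_{ij}=w_i'G_{(1,2)}w_j$ and $a_i=\ell_i+b_{ii}$. By (A.1),

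$$-M_{12}=\frac{b_{12}}{a_1a_2-b_{12}^2}=\sum_{k\ge0}\frac{b_{12}^{2k+1}}{(a_1a_2)^{k+1}}.$$

The terms have one sign, so the partial sums are bounded in absolute value by $K$. Given the other rows, rows 1 and 2 are i.i.d. The conditional mean of $\zeta_1\zeta_2$ times the $k$th term is therefore

$$\Big\|E\big[\zeta_1a_1^{-k-1}(G_{(1,2)}^{1/2}w_1)^{\otimes(2k+1)}\ \big|\ \mathbf z_3,\dots,\mathbf z_N\big]\Big\|^2\ge0.$$

Dominated convergence proves the claim. It follows that $Ef\le NE(\zeta_1^2M_{11})$.

By Lemma 4.1(i), $Q_{11}(U,\lambda)\le1$. So (4.4), (A.2) and (A.4) give

$$\lim_{\rho\downarrow0}\limsup_NE(M_{11}-1)_+=0.$$

Now $M_{11}\le K$, and $\zeta_1^2$ is uniformly integrable with mean one. We can therefore fix $\rho$ such that

$$\limsup_NEf/N\le1+\nu/2.\tag{A.5}$$

*Step 3: concentration.* Let $d_j=\zeta_j-w_j'\hat\beta_{(j)}$ be the leave-one-out residual. The usual deletion formulas give

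$$r_j=\ell_jM_{jj}d_j,\qquad f-f_{(j)}=M_{jj}d_j^2.$$

Comparison with $\beta=0$ shows that

$$\|\hat\beta_{(j)}\|^2\le\frac K{\rho N}\sum_{i\ne j}\zeta_i^2,$$

and the right side is uniformly integrable. Given the other rows, $d_j^2/(1+\|\hat\beta_{(j)}\|^2)$ is the square of a unit linear form in $(1,\mathbf z_j')'$. Truncating the two factors separately shows that $d_j^2$ is uniformly integrable. So are $r_j^2\le d_j^2$ and $f-f_{(j)}\le Kd_j^2$. In particular, $\max_jr_j^2=o_p(N)$.

Let $E_j$ denote expectation given the first $j$ rows. Then

$$f-Ef=\sum_j(E_j-E_{j-1})(f-f_{(j)}).$$

Truncate $f-f_{(j)}$ at a constant $A$. The bounded parts contribute at most $A\sqrt N$ in $L^2$. The remainders contribute at most $2NE(f-f_{(1)}-A)_+$ in $L^1$. Letting $N\to\infty$ and then $A\to\infty$ gives $f-Ef=o_p(N)$.

Finally, by (A.4) and the uniform integrability of $r_i^2$,

$$\sum_i\frac{r_i^2}{\lambda_i}\le f+K^2\sum_ir_i^2|\lambda_i-\ell_i|=Ef+o_p(N).$$

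Together with (A.5), this proves Lemma 4.2.
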